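# Solution Path of Time-varying Markov Random Fields: From Cubic to Near-linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the solution path of ProxGL, the estimator of Fattahi and Gómez for sparse time-varying Markov random fields (MRFs). It combines exact $\ell_0$ regularization with a temporal $\ell_q$ regularizer, $q\in\{0\}\cup[1,\infty)$. With $p$ parameters and $T$ time steps, the best previous bound known to us is $\mathcal O(pT^3)$. We improve it for every such $q$. For $q=1$, we compute the exact path in expected time $\mathcal O(pT\log^3T)$. For $q>1$, the expected time is $\mathcal O(pT\log^4T)$, provided that no parameter is forced to take strictly opposite signs at two consecutive times. Removing this proviso would give a near-linear algorithm for $(\min,+)$-convolution. Without any proviso, we obtain the deterministic bounds $\mathcal O(pT^2)$ for $q\ge1$ and $\mathcal O(pT^{5/3})$ for $q=0$.

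## 1 Introduction

Networks of stock prices or gene expression levels are often observed over long periods, during which their structure changes. Time-varying MRFs describe such systems by a sequence of sparse parameter vectors. The right sparsity level is rarely known beforehand, so one computes the estimates for all values of a regularization parameter and compares them on validation data. This family of estimates is the *solution path*.

### 1.1 The cubic dynamic program

Fattahi and Gómez (2023, Theorem 1) proved that the solution path of their nonconvex estimator ProxGL can be found in $\mathcal O(pT^3)$ time. For each coordinate, their dynamic program ranges over a time, a sparsity budget and the position of the previous zero. The cubic growth also appears in their experiments, where the fitted exponent is $3.1$. Even the table of subproblem costs used by this program has quadratic size, so a near-linear method must avoid building it.

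### 1.2 Our contributions

- **Near-linear solution path:** We compute the exact path in near-linear expected time for $q=1$, and for $q>1$ on every coordinate without an abrupt sign reversal (Theorem 1).
- **Improved bounds on all instances:** We give deterministic algorithms running in $\mathcal O(pT^2)$ time for $q\ge1$ and in $\mathcal O(pT^{5/3})$ time for $q=0$ (Theorem 1).
- **Hardness of abrupt reversals:** For every $q>1$, one abrupt reversal suffices to encode $(\min,+)$-convolution (Theorem 2).

The estimator is unchanged, and so are its statistical properties.

**Notations.** An interval of times $[a,b]$ contains only integers. The symbols $\wedge$ and $\vee$ denote entrywise minimum and maximum. The *energy* of a sequence is $E(\theta)=\sum_t|\theta_t-\theta_{t-1}|^q$, with $0^0=0$. The exponent $q$ is fixed. Arithmetic operations, comparisons and evaluations of $|x|^q$ have unit cost.

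## 2 Problem Formulation

The input consists of approximate backward mappings $\widetilde F^*(\widehat\mu_t)\in\mathbb R^p$, computed from the data, and radii $\lambda_t\ge0$. For $\gamma\in[0,1]$, the estimator solves

$$
\min_{\theta}\ \gamma\sum_{t=0}^T\|\theta_t\|_0+(1-\gamma)\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_q^q
\quad\text{s.t.}\quad \|\theta_t-\widetilde F^*(\widehat\mu_t)\|_\infty\le\lambda_t\ \ \forall t. \tag{ProxGL}
$$

The coordinates do not interact. With $\beta=\gamma/(1-\gamma)$, each gives a scalar problem

$$
V(\beta)=\min\big\{\Phi_\beta(\theta):\ \ell_t\le\theta_t\le u_t\ \ \forall t\big\},\qquad \Phi_\beta(\theta)=\beta\|\theta\|_0+E(\theta). \tag{1}
$$

The function $V$ is concave and piecewise linear on $[0,\infty)$, with at most $T+2$ pieces. A solution for the last piece has the fewest possible nonzeros, so it also serves for $\gamma=1$.

**Definition 1 (Solution path).** The solution path of (1) is the sorted list of linear pieces of $V$, together with a data structure that, given a piece, writes in $\mathcal O(T)$ time a sequence optimal throughout that piece. The solution path of ProxGL consists of these $p$ scalar paths.

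Any subquadratic bound needs such a compact representation. For example, let $q>1$, fix $\theta_0=1$ and $\theta_T=0$, and let the other intervals be $[-1,1]$. The least energy with $k$ nonzeros is $k^{1-q}$, which is strictly convex in $k$. The path therefore contains $T$ solutions, with $\Omega(T^2)$ nonzero entries in total.

**Definition 2 (Abrupt reversal).** A time $t$ is *positive* if $\ell_t>0$ and *negative* if $u_t<0$. A coordinate has an *abrupt reversal* if a positive time is adjacent to a negative time.

An abrupt reversal requires the backward mapping to move by more than $\lambda_t+\lambda_{t+1}$ in one step. If the true parameter is feasible, as in assumption (A1) of Fattahi and Gómez (2023), it also requires the true parameter to have strictly opposite signs at these two times.

## 3 Related Work

**Time-varying MRF.** Fattahi and Gómez (2021) solved the case $q=0$ for one value of $\gamma$ in $\mathcal O(pT^2)$ time. Their 2023 paper is the closest work to ours. Ravikumar et al. (2025) replace the constraint by a squared loss and allow a tree in place of the time axis. They use the algorithm of Bhathena et al. (2024), which takes quadratic time per coordinate for one choice of the regularization parameters.

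**Sparsity-promoting optimization.** The submodularity of sparse problems with nonnegative variables and attractive interactions is known; see Atamtürk and Gómez (2018) and Han, Gómez and Pang (2022). It implies that optimal supports are nested (Topkis, 1978). Our task is to find the whole nested family in near-linear time, and to handle sign changes, where this argument fails.

**Parametric and geometric algorithms.** Once the zeros are fixed, (1) with $q\ge1$ is a taut string problem (Davies and Kovac, 2001). Lemma 2 adapts the funnel method of Lee and Preparata (1984) and the query scheme of Guibas and Hershberger (1989), using a clipping recursion similar to that of Johnson (2013). Lemma 3 carries the pairing and pruning of randomized quickhull (Wenger, 1997; see also Chan, Snoeyink and Yap, 1997) over to Monge matrices. The breakpoint count in §5.5 is the argument used by Gusfield, Balasubramanian and Naor (1994) for sequence alignment.

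## 4 Proposed Method

**Theorem 1 (Efficient algorithm).** *Let $p_{\rm rev}$ be the number of coordinates with an abrupt reversal. The exact solution path of ProxGL can be computed:*

- *for $q=1$, in expected time $\mathcal O(pT\log^3T)$;*
- *for $q>1$, in expected time $\mathcal O(pT\log^4T+p_{\rm rev}T^2)$;*
- *for $q\ge1$, in deterministic time $\mathcal O(pT^2)$;*
- *for $q=0$, in deterministic time $\mathcal O(pT^{5/3})$.*

Expectations refer only to the algorithm's random choices, and the output is always correct. Since the input has size $\Theta(pT)$, the first bound is optimal up to logarithmic factors. So is the second when $p_{\rm rev}=0$. All solutions of all scalar problems can also be listed explicitly in $\mathcal O(pT^2)$ time, which is optimal for $q>1$ by the example in §2.

For $q\ge1$, the method has three steps. We cut the time axis at points whose optimal values do not depend on $\beta$, so that each part has at most one forced sign change. We solve the parts without a sign change by divide and conquer. At a sign change that is not abrupt, we show that only $\mathcal O(\log T)$ zero patterns on each side need to be considered for a given $\beta$.

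The next theorem explains the term involving $p_{\rm rev}$. The $(\min,+)$-convolution of $A_0,\dots,A_n$ and $B_0,\dots,B_n$ is the sequence $C_k=\min_{i+j=k}(A_i+B_j)$.

**Theorem 2 (Hardness of abrupt reversals).** *Fix $q>1$. The $(\min,+)$-convolution of two sequences of $n+1$ integers in $[-U,U]$ reduces in $\mathcal O(n\log(nU))$ time to the solution path of one instance of ProxGL with $p=1$, $T=\mathcal O(n)$, equal radii and exactly one abrupt reversal.*

Truly subquadratic algorithms for this convolution were found only recently (Alman and Vassilevska Williams, 2026; Chan et al., 2026), and their running times are far from linear. We prove Theorem 1 in §5 and Theorem 2 in §6.

## 5 Efficient Algorithm

It suffices to treat (1). We use the following known results. A matrix is *Monge* if $M(i,j)+M(i',j')\le M(i,j')+M(i',j)$ whenever $i<i'$ and $j<j'$.

- **(F1)** (Eisner and Severance, 1976.) Suppose the minimum of a finite family of lines has $K$ pieces on $[0,\infty)$. Given a member optimal at $0$ and one optimal for all large $\beta$, all pieces can be found with $\mathcal O(K)$ operations and calls to an oracle that returns an optimal member at a given $\beta>0$.
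- **(F2)** (Aggarwal et al., 1987.) In an $r\times r'$ Monge matrix, the last minimizing column is nondecreasing in the row. All row minima can be found with $\mathcal O(r+r')$ operations and entry evaluations.
- **(F3)** (Topkis, 1978.) If $W$ is submodular on a finite lattice of sets, then $W(Z)-\beta|Z|$ has a largest minimizer, which is nondecreasing and right-continuous in $\beta\in\mathbb R$. The same holds for $M(i,j)-\beta(i+j)$ in the entrywise order when $M$ is Monge.

We also use persistent balanced search trees (Driscoll et al., 1989). By path copying, they support search, insertion, split, join and prefix sums in logarithmic time, while keeping all earlier versions.

In §5.1–§5.4 we assume $q\ge1$. Convexity of $|x|^q$, applied to each increment, gives

$$
E(x\wedge y)+E(x\vee y)\le E(x)+E(y). \tag{2}
$$

The same inequality holds for $\Phi_\beta$, because $\|\cdot\|_0$ is separable.

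### 5.1 Reduction to stretches

A *stretch* is an instance of (1) on times $0,\dots,n$ with fixed end values, that is, $\ell_0=u_0$ and $\ell_n=u_n$. It is *positive* if $\ell_t\ge0$ for $0<t<n$. It is *crossing* if there are a positive time $s$ and a negative time $e>s$ such that

$$
\ell_t\ge0\ \ (t\le s),\qquad \ell_t\le0\le u_t\ \ (s<t<e),\qquad u_t\le0\ \ (t\ge e).
$$

**Lemma 1.** *In $\mathcal O(T)$ time, problem (1) can be reduced, for all $\beta$ at once, to independent positive and crossing stretches of total length $\mathcal O(T)$. A crossing stretch with $e=s+1$ arises only from an abrupt reversal. For $q=1$, positive stretches suffice.*

*Proof.* If no time is positive or negative, then $\theta=0$ is optimal. Otherwise, list the positive and negative times in order, and split the list into maximal runs of one sign.

In a positive run, choose a time $m$ with the largest $\ell_m$. On the maximal time interval containing the run and no negative time, replace $\theta_t$ by $\theta_t\wedge\ell_m$. This keeps feasibility and all zeros. No increment grows in absolute value, since the values just outside the interval are negative. We may therefore fix $\theta_m=\ell_m$. Treat negative runs symmetrically, and cut the problem at all fixed times.

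The first and last parts may have a free end. Attach a mirror copy of such a part at that end. The optimal value doubles: dropping the joining increment gives one inequality, and mirroring a solution gives the other. Either half of an optimal doubled sequence is thus optimal for the original part.

After a change of sign if necessary, each part starts at a positive time. It then either has no negative time, or has a last positive time $s$ preceding its first negative time $e$. Taking positive parts throughout in the first case, or on $[0,s]$ in the second, keeps feasibility and does not increase $\Phi_\beta$. We may therefore replace $\ell_t$ by $\ell_t\vee0$ there. Similarly, we may replace $u_t$ by $u_t\wedge0$ from $e$ onward. This gives the required stretches.

For $q=1$, write $x^+=x\vee0$ and note that $\Phi_\beta(\theta)=\Phi_\beta(\theta^+)+\Phi_\beta((-\theta)^+)$. Conversely, if $x$ and $y$ are feasible for the intervals $[\ell_t^+,u_t^+]$ and $[(-u_t)^+,(-\ell_t)^+]$, then $x-y$ is feasible for (1) and $\Phi_\beta(x-y)\le\Phi_\beta(x)+\Phi_\beta(y)$. So we can first split (1) into two instances without negative times. ∎

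The *nodes* of a stretch are its two ends, with their fixed values, and the interior times at which zero is feasible, with value zero. For nodes $a<b$, let $w(a,b)$ be the least energy of a feasible sequence on $[a,b]$ taking these values at $a$ and $b$. For a node set $Z$ containing both ends, let $W(Z)$ be the sum of $w$ over consecutive elements of $Z$. Up to a fixed multiple of $\beta$, problem (1) on the stretch is

$$
\min_Z\ W(Z)-\beta|Z|. \tag{3}
$$

The ends and zeros of an optimal sequence form an optimal $Z$. Conversely, an optimal $Z$ yields an optimal sequence. If $\beta>0$, this sequence has no zero outside $Z$, since adding that zero would improve (3).

### 5.2 Solving the subproblems

Call $(t,\ell_t)$ and $(t,u_t)$ *corners*. A *terminal* is a corner or a feasible point $(t,0)$.

**Lemma 2.** *In a stretch of length $n$:*

*(a) The least energies from one terminal to all later corners can be computed in $\mathcal O(n)$ time. A least-energy sequence between terminals at times $a<b$ can be found in $\mathcal O(b-a)$ time.*

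*(b) After $\mathcal O(n\log^2n)$ preprocessing, the least energy between any two terminals can be computed in $\mathcal O(\log n)$ time.*

*Proof.* Put $\phi(x)=|x|^q$ and fix a source terminal $(a,v)$. Let $h_t(y)$ be the least energy from $(a,v)$ to $(t,y)$, which is convex in $y$. With $\Pi_t$ the projection onto $[\ell_t,u_t]$, define

$$
y_a(\sigma)=v,\qquad y_t(\sigma)=\Pi_t\big(y_{t-1}(\sigma)+\sigma\big).
$$

We claim that

$$
y_t(\sigma)\ \text{ minimizes }\ h_t(y)-\xi y\quad\text{for every }\xi\in\partial\phi(\sigma). \tag{4}
$$

Indeed, by induction, the expression $[h_{t-1}(z)-\xi z]+[\phi(y-z)-\xi(y-z)]$ is minimized at $z=y_{t-1}(\sigma)$ and $y=z+\sigma$. Its minimum over $z$ is convex in $y$, so restricting $y$ to $[\ell_t,u_t]$ projects the minimizer. The argument also shows that $h_t(y_t(\sigma))=h_{t-1}(y_{t-1}(\sigma))+\phi(\sigma)$ whenever $\Pi_t$ does not move its argument.

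(a) The function $y_t$ is continuous, nondecreasing and piecewise linear. Label each piece by the corner $(a',v')$ produced by the last projection that acted, or by the source if none acted. On this piece,

$$
y_t(\sigma)=v'+(t-a')\sigma,\qquad h_t(y_t(\sigma))=h_{a'}(v')+(t-a')\phi(\sigma).
$$

Keep the labeled pieces in a double-ended queue. Adding $\sigma$ changes no label. To apply $\Pi_t$, scan from both ends to the points where $y_{t-1}(\sigma)+\sigma$ equals $\ell_t$ and $u_t$. Delete the pieces passed and add two constant pieces. The formulas above give the energies of the two new corners. The labels serve as back pointers, joined by straight segments. Each step creates two pieces, so the total time is linear. To end at a terminal that is not a corner, shrink the last interval to that point.

(b) Bisect $[0,n]$ recursively, with the two halves sharing their midpoint. A query with $b=a+1$ is immediate. For any other query, the smallest interval of the recursion containing $a$ and $b$ has a midpoint $m$ with $a<m<b$.

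For each interval of the recursion and each of its terminals $(a,v)$ with $a<m$, we store $y_m$ in a persistent tree. A composition of shifts and interval projections is a shift followed by an interval projection. Hence $y_m(\sigma)$ is the projection of $v+(m-a)\sigma$ onto $[\alpha(\sigma),\omega(\sigma)]$, where $\alpha$ and $\omega$ are the functions $y_m$ for the sources $(a+1,\ell_{a+1})$ and $(a+1,u_{a+1})$. Their slopes are at most $m-a-1$, so the line $v+(m-a)\sigma$ crosses each of them exactly once.

Thus $y_m$ consists of an initial part of $\alpha$, one segment, and a final part of $\omega$. Processing $a$ in decreasing order, we build it in $\mathcal O(\log n)$ time by splits and joins. We discard pieces of length zero. Each terminal introduces at most two new breakpoints, so each function has $\mathcal O(n)$ pieces.

By integrating (4), $h_m(y_m(\sigma))$ changes by $k(\phi(\sigma'')-\phi(\sigma'))$ across a piece $[\sigma',\sigma'']$ of slope $k$. We store these weights in the tree, giving weight zero to the two unbounded constant pieces. We also store the starting value $h_m(\ell_m)$. It is a query within the left half, and so is available if we build from the bottom up. Prefix sums now give $h_m(y_m(\sigma))$ in $\mathcal O(\log n)$ time. For terminals to the right of $m$, store the corresponding functions $\tilde y_m,\tilde h_m$ with time reversed. The total preprocessing time is $\mathcal O(n\log^2n)$.

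To answer a query, let $f(\sigma)=y_m(\sigma)$ and $g(\sigma)=\tilde y_m(-\sigma)$. The first rises from $\ell_m$ to $u_m$ and the second falls from $u_m$ to $\ell_m$, so they meet. By (4), their common value minimizes both $h_m(y)-\xi y$ and $\tilde h_m(y)+\xi y$. It therefore minimizes $h_m+\tilde h_m$.

We find a meeting point by descending both trees. Let $\sigma_1,\sigma_2$ be the current breakpoints of $f,g$. If $f(\sigma_1)\le g(\sigma_2)$, then $f\le g$ at $\sigma_1\wedge\sigma_2$. Otherwise, $f>g$ at $\sigma_1\vee\sigma_2$. Each comparison thus permits a step down in one tree. When one descent ends, its function is linear on the remaining range, and the other descent is an ordinary binary search. This takes $\mathcal O(\log n)$ time. ∎

### 5.3 Parametric scheme for positive stretches

We first solve a parametric problem on Monge matrices.

**Lemma 3.** *Let $M$ be a Monge matrix with $r$ rows and columns in total. The largest minimizer of $M(i,j)-\beta(i+j)$, as a function of $\beta\in\mathbb R$, can be computed with an expected $\mathcal O(r\log r)$ operations and entry evaluations, or deterministically with $\mathcal O(r^2)$.*

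*Proof.* A recursive call receives a nonempty interval of $\beta$, and sets $I,J$ of rows and columns such that $I\times J$ contains the desired minimizer throughout that interval. Rows and columns keep their original indices. The *size* of the call is $N=|I|+|J|-2$, and calls of size zero are trivial. By symmetry, assume $|I|\ge|J|$.

Let $g_i(\beta)=\min_{j\in J}\{M(i,j)-\beta(i+j)\}$. For $i<i'$, (F2) shows that the right derivative of $g_{i'}-g_i$ is at most $-1$. This difference therefore has a unique zero $\beta_{ii'}$. We can compute it in $\mathcal O(|J|)$ time, since both functions are envelopes of lines sorted by slope.

Form $\lfloor|I|/2\rfloor\ge N/4$ disjoint pairs $i<i'$ of rows. Choose one uniformly at random, and let $\beta_0$ be its zero. By (F2), we compute all values $g_i(\beta_0)$ and the largest minimizer $(i_0,j_0)$ in $I\times J$ at $\beta_0$ in $\mathcal O(N)$ time. We recurse on the nonempty parts of the interval:

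- For $\beta<\beta_0$, keep rows $\le i_0$ and columns $\le j_0$. Also discard $i'$ from each pair with $g_{i'}(\beta_0)\ge g_i(\beta_0)$.
- For $\beta\ge\beta_0$, keep rows $\ge i_0$ and columns $\ge j_0$. Also discard $i$ from each pair with $g_{i'}(\beta_0)\le g_i(\beta_0)$.

By (F3) and the monotonicity of $g_{i'}-g_i$, the largest minimizer is never discarded. The two new sizes sum to at most $N$. Each is smaller than $N$, since each call loses a row of the chosen pair. Any choice of pairs thus gives $\mathcal O(N^2)$ total time.

With probability at least $1/2$, at least a quarter of the pairs have $\beta_{ii'}\le\beta_0$ and at least a quarter have $\beta_{ii'}\ge\beta_0$. Both new sizes are then at most $15N/16$. By induction, the expected time is at most $CN(1+\ln N)$ for a large constant $C$, because the saving $\frac12CN\ln(16/15)$ pays for the current call. ∎

In a positive stretch, $W$ is submodular. Indeed, let $x$ and $y$ attain $W(Z)$ and $W(Z')$. They are nonnegative at interior times, so there $x\wedge y$ vanishes on $Z\cup Z'$ and $x\vee y$ vanishes on $Z\cap Z'$. Now apply (2). By (F3), the largest minimizer of (3) has the form $Z(\beta)=\{t:\tau_t\le\beta\}$. The *thresholds* $\tau_t$, equal to $-\infty$ at the two ends, describe the whole path.

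**Proposition 1.** *The thresholds and the value function of a positive stretch can be computed in expected time $\mathcal O(n\log^3n)$, or in deterministic time $\mathcal O(n^2)$.*

*Proof.* Number the nodes $0,\dots,r$. The case $r=1$ is trivial. Otherwise, let $m$ be the middle node, and recursively solve (3) on $[0,m]$ and $[m,r]$. This gives the thresholds of $X(\beta)$, the largest minimizer among sets containing $m$. Let $Y(\beta)$ be the largest minimizer among sets omitting $m$. Let $a(\beta)<m<b(\beta)$ be the two consecutive elements of $Y(\beta)$ around $m$, and call the open interval between them the *window*. We claim that

$$
Y(\beta)=X(\beta)\setminus\big(a(\beta),b(\beta)\big). \tag{5}
$$

The set $X\cap Y$ omits $m$, so its objective is at least that of $Y$. By submodularity, the objective of $X\cup Y$ is at most that of $X$. Hence $Y\subseteq X$. Since $W$ is additive at the node $a$, both $X\cap[0,a]$ and $Y\cap[0,a]$ equal the largest minimizer on $[0,a]$. The same holds on $[b,r]$, which proves (5).

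By (F3), the window shrinks as $\beta$ grows. It is $(0,r)$ at $-\infty$ and $(m-1,m+1)$ at $+\infty$. Suppose we know the windows $(a',b')$ and $(a'',b'')$ at $\beta'<\beta''$, and let $\beta'\le\beta\le\beta''$. List $X(\beta)\cap[a',a'']$ as $a_0<a_1<\cdots$ and $X(\beta)\cap[b'',b']$ as $b_0>b_1>\cdots$. Then $a_0=a'$ and $b_0=b'$. Define

$$
M(i,j)=\sum_{k=1}^iw(a_{k-1},a_k)+w(a_i,b_j)+\sum_{k=1}^jw(b_k,b_{k-1}).
$$

Up to a constant, this is $W(X(\beta)\setminus(a_i,b_j))$, so $M$ is Monge. By (5), the largest minimizer of $M(i,j)-\beta(i+j)$ gives the window at $\beta$. Using prefix sums and (F2), we find it with $\mathcal O(1+a''-a'+b'-b'')$ operations and evaluations of $w$.

First compute the windows at the distinct finite thresholds of $X$, taking the median threshold and recursing on both sides. The costs telescope to $\mathcal O(r)$ on each of the $\mathcal O(\log r)$ levels. On each interval between these thresholds, including the two unbounded intervals, $X$ is constant and hence so is $M$. Apply Lemma 3 on each interval. These matrices have $\mathcal O(r)$ rows and columns in total. We obtain the window for every $\beta$, and (5) gives the thresholds of $Y$ in one sweep.

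Next compute the value functions of $X$ and $Y$, by deleting nodes from a linked list in decreasing order of threshold. Each deletion changes $W$ by three terms. The value of $X$ minus that of $Y$ has right derivative $|Y|-|X|\le-1$, so it has a unique zero, which is $\tau_m$. Finally, $Z=Y$ for $\beta<\tau_m$ and $Z=X$ for $\beta\ge\tau_m$.

The merge takes an expected $\mathcal O(r\log r)$ operations and evaluations, or deterministically $\mathcal O(r^2)$. Over the whole recursion, these bounds become $\mathcal O(r\log^2r)$ and $\mathcal O(r^2)$. For the first, evaluate $w$ by Lemma 2(b). For the second, note that all nodes are corners, and tabulate $w$ in $\mathcal O(n^2)$ time by Lemma 2(a). ∎

### 5.4 Parametric scheme for crossing stretches

Let $q>1$. We apply (F1) to the lines in (3). The set $\{0,n\}$ is optimal at $\beta=0$, and the set of all nodes is optimal for large $\beta$. It therefore suffices to answer $\mathcal O(n)$ oracle calls with $\beta>0$.

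The times $0,\dots,s+1$, with the last value fixed at $\ell_{s+1}$, form a positive stretch. Solve it once by Proposition 1. Let $P(\beta)$ be its largest optimal set without the node $s+1$, and let $\rho$ be a corresponding optimal sequence. All constructions for $[0,s]$ below have mirror images for $[e,n]$, obtained by reversing time and sign.

**Lemma 4.** *Let $\theta$ be optimal for the crossing stretch at $\beta>0$. It can be changed on $[0,s]$ alone, keeping optimality, so that*

$$
\{0\}\cup\{t\le s:\theta_t=0\}=P(\beta)\cap[0,c],
$$

*where $c$ is the last time in $[0,s+1]$ with $\theta_c=\ell_c$.*

*Proof.* Since $\rho_{s+1}=\ell_{s+1}\le\theta_{s+1}$, the sequence $\theta\wedge\rho$ is feasible for the problem solved by $\rho$. Likewise, $\theta\vee\rho$, continued by $\theta$, is feasible for the crossing stretch. By (2), both are optimal, so we may assume $\theta\ge\rho$ on $[0,s+1]$.

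The time $c$ exists because $\theta_0=\ell_0$, and $\ell_c\le\rho_c\le\theta_c=\ell_c$. The restriction of $\rho$ to $[0,c]$ is optimal given its end values, so we may replace $\theta$ by $\rho$ there. For $c<t\le s$, we have $\theta_t>\ell_t\ge0$, so there are no further zeros. ∎

#### 5.4.1 Case $e=s+1$

All nodes are corners, so we tabulate $w$ in $\mathcal O(n^2)$ time. By Lemma 4 and its mirror image, some optimal set consists of a prefix of $P(\beta)$ and a suffix of the mirror set on $[e,n]$.

The matrix $w(a,b)$, over nodes $a\le s$ and $b\ge e$, is Monge. To see this, take $a<a'$ and $b<b'$, and let $x$ and $y$ attain $w(a,b')$ and $w(a',b)$. Then $x_{a'}\ge0=y_{a'}$ and $x_b\le0=y_b$. Following $x$ on $[a,a']$ and $x\vee y$ on $[a',b]$ joins $a$ to $b$. Following $x\wedge y$ on $[a',b]$ and $x$ on $[b,b']$ joins $a'$ to $b'$. By (2), $w(a,b)+w(a',b')\le w(a,b')+w(a',b)$.

Adding prefix costs to rows and suffix costs to columns preserves the Monge property. By (F2), an oracle call takes $\mathcal O(n)$ time. The whole path takes deterministic time $\mathcal O(n^2)$.

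#### 5.4.2 Case $e>s+1$

Define $P^0(\beta)$ in the same way as $P(\beta)$, but with the value at $s+1$ fixed at zero. Put $\kappa=\beta^{1/q}/2$. Call a time $c\le s$ *steep* if

$$
\ell_c\ge\kappa(s-c)\qquad\text{and}\qquad u_t\ge\kappa(s-t)\ \text{ for all }t\in[c,s].
$$

In particular, $s$ is steep. The *left candidates* are $P^0(\beta)$ and the sets $P(\beta)\cap[0,c]$ with $c$ steep.

**Lemma 5.** *An optimal $\theta$ can be changed on $[0,s]$ alone, keeping optimality, so that $\{0\}\cup\{t\le s:\theta_t=0\}$ is a left candidate.*

*Proof.* If $\theta_{s+1}=0$, substitute the sequence for $P^0(\beta)$. Otherwise apply Lemma 4. If $c\ge s$, we obtain the candidate $P(\beta)$. It remains to show that $c$ is steep when $c<s$.

If $\theta_{s+1}<0$, put $x=s+1$. If $\theta_{s+1}>0$, let $x$ be the last time in the run of positive values beginning at $s+1$. In both cases $s<x<e$ and $\theta_{x-1}>0$. Moreover, $\theta_t\ne0$ and $\theta_t>\ell_t$ for all $c<t\le x$.

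Write $\delta_t=\theta_t-\theta_{t+1}$. Slightly lowering any of these entries is feasible and keeps the support, so it cannot reduce the energy. The derivative of $|\cdot|^q$ is strictly increasing, and hence

$$
\delta_c\ge\delta_{c+1}\ge\dots\ge\delta_x.
$$

Setting $\theta_x=0$ is also feasible, so optimality gives

$$
\beta\le|\theta_{x-1}|^q+|\theta_{x+1}|^q-|\delta_{x-1}|^q-|\delta_x|^q. \tag{6}
$$

If $\theta_x>0$, then $\theta_{x+1}\le0$ and $|\theta_{x+1}|\le\delta_x$, so (6) gives $\theta_{x-1}\ge2\kappa$. If $\theta_x<0$, then $\theta_{x-1}\le\delta_{x-1}$, so $\beta\le|\theta_{x+1}|^q-|\delta_x|^q$. This rules out $\theta_{x+1}\ge0$ and gives $\theta_{x+1}\le-2\kappa$. In either case,

$$
2\kappa\le\theta_{x-1}-\theta_{x+1}=\delta_{x-1}+\delta_x\le2\delta_{x-1}.
$$

Therefore $\delta_t\ge\kappa$ for $c\le t\le s$. Since $\theta_s>0$, we get $u_t\ge\theta_t\ge\kappa(s-t)$ on $[c,s]$. Together with $\ell_c=\theta_c$, this shows that $c$ is steep. ∎

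The next lemma shows that $\rho$ can afford to visit zero between two steep times only if their distances from $s$ differ by a factor of at least two.

**Lemma 6.** *There are $\mathcal O(\log n)$ distinct left candidates. Given the thresholds of $P$ and $P^0$, and after $\mathcal O(n\log^2n)$ preprocessing, their last elements, sizes and sums of $w$ over consecutive elements can be found in $\mathcal O(\log^2n)$ time for any $\beta>0$.*

*Proof.* Let $c<c'<s$ be steep times giving different candidates, and put $H=\kappa(s-c')$. Then $\rho_c,\rho_{c'}\ge H>0$, and $\rho$ vanishes at some time between $c$ and $c'$.

Replace $\rho$ by $\rho\vee H$ on $[c,c']$. This is feasible because $c$ is steep. It keeps both end values and destroys at most $c'-c$ zeros. Each increment of $\rho$ is the sum of the increments of $\rho\vee H$ and $\rho\wedge H$, which have the same sign. The energy therefore falls by at least the energy of $\rho\wedge H$ on $[c,c']$. That sequence goes from $H$ to $0$ and back to $H$, so Jensen's inequality and the optimality of $\rho$ give

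$$
\frac{(2H)^q}{(c'-c)^{q-1}}\le\beta(c'-c).
$$

As $(2H)^q=\beta(s-c')^q$, we obtain $c'-c\ge s-c'$, that is, $s-c\ge2(s-c')$. This proves the count.

For the computation, insert the nodes of $P$ into a persistent tree in order of threshold, storing with each node the value of $w$ from its predecessor. Do the same for $P^0$. The required data for any prefix and any $\beta$ are then available in $\mathcal O(\log n)$ time. Also build a range-minimum tree for $u_t/(s-t)$ and a range-maximum tree for $\ell_t/(s-t)$, over $t<s$. These nonnegative ratios can be compared with $\kappa$ through their $q$th powers.

Given $\beta$, find the last $t_0<s$ with $u_{t_0}<\kappa(s-t_0)$, taking $t_0=-1$ if there is none. Start with $c=s$. Report $P(\beta)\cap[0,c]$, and let $a$ be its last element. Move to the last $c\in(t_0,a)$ with $\ell_c\ge\kappa(s-c)$, and repeat until no such time exists. Finally report $P^0(\beta)$. This lists all candidates in $\mathcal O(\log n)$ time each. ∎

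**Proposition 2.** *The solution path of a crossing stretch with $e>s+1$ can be computed in expected time $\mathcal O(n\log^4n)$, or in deterministic time $\mathcal O(n^2)$.*

*Proof.* By Lemma 5 and its mirror image, some optimal sequence uses a left candidate and a right candidate. Its zeros in $(s,e)$ form an interval or the empty set, because filling the space between two such zeros with zeros is feasible and would otherwise improve the objective. For a left candidate ending at $a$ and a right candidate starting at $b$, the best connection therefore costs

$$
\min\Big\{w(a,b),\ \min_{s<x\le y<e}\big[w(a,x)+w(y,b)-\beta(y-x+1)\big]\Big\}. \tag{7}
$$

The sequence $x\mapsto w(a,x)$ is convex on $(s,e)$. Indeed, let $\theta$ and $\theta'$ attain $w(a,x-1)$ and $w(a,x+1)$. Average them on $[a,x-1]$, and then step to zero at $x$. The last step costs $|\theta'_{x-1}/2|^q$, which is at most half the energy of the last two steps of $\theta'$. Hence $2w(a,x)\le w(a,x-1)+w(a,x+1)$. The same holds for $y\mapsto w(y,b)$.

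Binary search gives minimizers $x^*$ of $w(a,x)+\beta x$ and $y^*$ of $w(y,b)-\beta y$. If $x^*\le y^*$, they solve the inner problem in (7). Otherwise, any pair $x<y$ has $x<x^*$ or $y>y^*$, so it can be moved closer together without raising the cost. Some optimum then has $x=y$, and a third binary search finds it.

By Lemma 2(b), evaluating (7) takes $\mathcal O(\log^2n)$ time. There are $\mathcal O(\log^2n)$ pairs of candidates, so all $\mathcal O(n)$ oracle calls take deterministic time $\mathcal O(n\log^4n)$. Each answer is recorded by its value of $\beta$ and a constant number of indices. Adding the four applications of Proposition 1 gives both bounds. ∎

### 5.5 Case $q=0$

**Proposition 3.** *For $q=0$, the solution path of (1) can be computed in deterministic time $\mathcal O(T^{5/3})$.*

*Proof.* We first solve (1) for a fixed $\beta\ge0$ in linear time. Partition $[0,b-1]$ into blocks, giving each block a feasible constant value. Let $D(b)$ be the least possible number of blocks minus $\beta$ times the number of zero entries. Then $D(0)=0$ and $V(\beta)=D(T+1)-1+\beta(T+1)$.

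Let $r_b$ be the least $a$ for which $\bigcap_{t=a}^{b-1}[\ell_t,u_t]$ is nonempty. Let $z_b$ be the least $a$ for which it contains zero, with $z_b=b$ if there is none. With empty minima equal to $+\infty$,

$$
D(b)=1+\min\Big\{\min_{r_b\le a<b}D(a),\ \min_{z_b\le a<b}\big(D(a)+\beta a\big)-\beta b\Big\}.
$$

Both $r_b$ and $z_b$ are nondecreasing. Monotone queues maintain the two sliding-window minima, as well as the extrema of $\ell_t$ and $u_t$ that determine $r_b$, in $\mathcal O(T)$ total time. Back pointers give an optimal sequence.

The pieces of $V$ have integer intercepts in $[0,T]$ and integer slopes in $[0,T+1]$. Each breakpoint equals $x/y$, where the positive integers $x$ and $y$ are the rise in intercept and the fall in slope. Different breakpoints have different pairs, and the sum of $x+y$ over all breakpoints is at most $2T+1$. At most $T^{2/3}$ pairs have $x+y\le T^{1/3}$, and there are at most $(2T+1)/T^{1/3}$ others. Thus $V$ has $\mathcal O(T^{2/3})$ pieces.

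Apply (F1), starting from the solutions at $\beta=0$ and $\beta=T+1$. To write the solution for a piece, rerun the recursion at an interior point of that piece. ∎

**Proof of Theorem 1.** For $q=0$, use Proposition 3. For $q\ge1$, apply Lemma 1, and solve the stretches by Proposition 1, §5.4.1 and Proposition 2. Their total length is $\mathcal O(T)$, and §5.4.1 is needed only when $q>1$ and the coordinate has an abrupt reversal. Combine their value functions by sorting the $\mathcal O(T)$ breakpoints. For any piece of $V$, the stored thresholds and indices give optimal node sets in $\mathcal O(T)$ time. Lemma 2(a) turns these into an optimal sequence in $\mathcal O(T)$ time. Summing over the coordinates completes the proof. ∎

## 6 Hardness of Abrupt Reversals

We build an instance in which $i$ zeros on the left contribute a small multiple of $A_i$, and $j$ zeros on the right contribute the same multiple of $B_j$. The segment across the reversal adds a strictly convex function of $i+j$, which makes every value of $i+j$ appear on the path.

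**Proof of Theorem 2.** After shifting the sequences and doubling $U$, assume $A_0=B_0=0$ and $U\ge1$.

*Construction.* Let $N=c_0n$, where the integer $c_0$ is large enough in terms of $q$. There are $2N$ times, forming a left and a right wing. In each wing, number the positions $d=1,\dots,N$ outward from the center. Put $g(d)=d-3/4$ and $d_i=N-3i$.

The lower bound at left position $d$ is $g(d)$, with the following exceptions. For $i=1,\dots,n$, it is $0$ at $d_i+1$, and at $d_i+2$ it is a number

$$
z_i\in\big[g(d_{i-1})/2,\ g(d_{i-1})-1\big]
$$

chosen below. Each upper bound exceeds its lower bound by $N$. The right wing is built in the same way, with its own numbers $z_i'$, and its intervals are then negated. All radii equal $N/2$, and the only abrupt reversal is at the center.

*Energy of a zero pattern.* Call the positions from $d_{i-1}$ to $d_i$ *cell $i$*. A cell is *closed* if we impose a zero at $d_i+1$. Zero is feasible at no other positions. Fix the closed cells, and let $i$ and $j$ be their largest indices in the two wings, or $0$ for a wing with none.

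Consider the sequence that follows the lower bounds in each closed left cell, follows $g$ in the other left cells of index at most $i$, and behaves symmetrically on the right. It joins the value $g(d_i)$ at left position $d_i$ to the value $-g(d_j)$ at right position $d_j$ by a straight segment. This segment has $L=2N-1-3(i+j)$ steps and drops by $L-1/2$. Its slope has absolute value below one, so it stays at or above $g$ on the left and at or below $-g$ on the right. The sequence is therefore feasible.

Away from imposed zeros, the sequence bends in the left wing only at lower bounds, and only concavely. This follows from $1\le g(d_{k-1})-z_k\le z_k$ for every $k$. It starts at its lower bound and first moves down. The mirror statements hold on the right. These are the optimality conditions of the convex problem with the given zeros, so the sequence has least energy.

Let $D_k=(g(d_{k-1})-z_k)^q+z_k^q+g(d_k)^q$ be the energy of closed left cell $k$, and define $D_k'$ similarly. The least energy is

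$$
\psi(i+j)+\sum_{\text{closed left }k}(D_k-3)+\sum_{\text{closed right }k}(D'_k-3), \tag{8}
$$

where $\psi(k)=\mu(2N-1-3k)+3k$ and $\mu(L)=L\big(1-\frac1{2L}\big)^q$. We have

$$
\mu''(L)=\frac{q(q-1)}{4L^3}\Big(1-\frac1{2L}\Big)^{q-2}.
$$

The convex function $\mu(L)-L$ has a finite limit at infinity, so it is decreasing, and $\psi$ is increasing. For $-1\le k\le2n$, the second differences of $\psi$ are at least $\eta=c_1N^{-3}$, where $0<c_1<1$ depends only on $q$. Its first differences for $0\le k\le2n$ are consequently at least $\eta$ as well.

*Encoding the input.* Put $\varepsilon=\eta/(30nU)$ and $D=(3/2+2^{-q})N^q$. As $z_k$ ranges over its interval, $D_k$ increases from at most $(1+2^{1-q})N^q$ to at least $2(1-4/c_0)^qN^q$. Since $q>1$, for large $c_0$ this range contains $D$ with a margin of order $N^q$. In $\mathcal O(\log(nU))$ bisection steps, we can therefore choose $z_k$ with

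$$
\big|D_k-3-D-\varepsilon(A_k-A_{k-1})\big|\le\frac{\varepsilon}{10n}.
$$

Choose $z_k'$ in the same way from $B$.

With $k$ closed cells, (8) differs from $\psi(i+j)+kD$ by at most $6nU\varepsilon=\eta/5$. Also $i+j\ge k$, with equality exactly when the closed cells are $1,\dots,i$ on the left and $1,\dots,j$ on the right. Any other pattern raises $\psi$ by at least $\eta$, and so is not the best one with $k$ closed cells. For the remaining patterns, the sums telescope. The least energy $e_k$ with $k$ closed cells thus satisfies

$$
\big|e_k-\psi(k)-kD-\varepsilon C_k\big|\le\varepsilon/5. \tag{9}
$$

The sequence $e_k$ is increasing, and its second differences are at least $\eta-4\eta/5>0$. Every line $e_k+\beta(2N-k)$, for $0\le k\le2n$, is therefore a piece of $V$. The solution path reveals each $e_k$, and binary search in (9) recovers the integer $C_k$. ∎

## 7 Conclusion

We improved the $\mathcal O(pT^3)$ bound for the solution path of ProxGL for every $q\in\{0\}\cup[1,\infty)$. The new expected running time is optimal up to logarithmic factors for $q=1$, and for $q>1$ in the absence of abrupt reversals. For $q>1$, a single abrupt reversal makes the problem at least as hard as $(\min,+)$-convolution. These results are theoretical, and we have not implemented the algorithms.

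Two questions remain open. For $q=0$, we know no superlinear lower bound, and the exponent $5/3$ may be improvable. For $q>1$, we do not know whether the recent subquadratic convolution algorithms extend to crossing stretches with an abrupt reversal.
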